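# DANIELS' THEOREM FOR THE WEIGHTED EMPIRICAL DISTRIBUTION FUNCTION IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

For i.i.d. continuous observations, a weighted empirical distribution function stays below $\lambda$ times its mean with probability $1-1/\lambda$, whatever the positive weights. We ask how small this probability can be for independent observations with arbitrary distributions. The logarithm of the infimum is determined, up to absolute constant factors, for every finite sequence of positive weights and every $\lambda>1$. The exact value is found when $\lambda$ lies in an explicit neighborhood of 1 that depends on the weights. When $\lambda\ge10$ and the weights may be chosen freely in $[1,R]$, the infimum is $(1-1/\lambda)R^{-1/\lambda}$ up to a relative error of at most $9/\lambda^2$.

*Key words and phrases.* Daniels' theorem, weighted empirical distribution function, linear bounds, small deviations, Simes test.

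## 0. Introduction.

Marcus and Zinn [10] studied two problems about independent random variables which need not be identically distributed. In the first, the empirical process carries arbitrary weights, and they showed that an exponential bound survives both the weights and the unequal distributions. The second is Daniels' theorem on the ratio of the empirical distribution function to its mean, which they treated for equal weights. We ask whether Daniels' theorem also survives both. In general it does not, and we determine what replaces it.

Throughout, $X_1,\dots,X_n$ are independent non-negative random variables and $c=(c_k)$ is a sequence of weights $0<c_1\le\dots\le c_n$. Put $c_0=0$, $M_k=c_1+\dots+c_k$ and $M=M_n$. With $0/0=0$, let

$$N(x)=\sum_{k=1}^n c_kI_{[X_k\ge x]},\qquad m(x)=EN(x),\qquad \rho=\sup_{x\ge0}\frac{N(x)}{m(x)}.$$

For $\lambda>1$ define

$$\pi(c,\lambda)=\inf P(\rho\le\lambda),$$

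where the infimum is over all choices of the distributions of the $X_k$. The letter $K$ denotes an absolute constant which may change from line to line, and $A\asymp B$ means $A/K\le B\le KA$.

If the $X_k$ have a common continuous distribution, then $P(\rho\le\lambda)=1-1/\lambda$. This is due to Daniels [5] for equal weights, and follows from the ballot theorem of Takács [12] for arbitrary ones.

For $n$ equal weights write $\pi_n(\lambda)$ for $\pi(c,\lambda)$. Bounds of the form $1-\pi_n(\lambda)\le K/\lambda$ were obtained by van Zuijlen [13], [14] and by Marcus and Zinn, who conjectured that $K=1$. This was disproved by Armstrong [1]. The best bounds known to us are those of Barber and Samworth [3]:

$$(0.1)\qquad \lambda^{-1}+\tfrac14\lambda^{-2}\le1-\pi_n(\lambda)\le\lambda^{-1}+2\lambda^{-2},$$

the first for $n\ge2$ and $\lambda\ge3/2$. None of these upper bounds gives information when $\lambda\le2$. Our first result covers that range as well.

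**THEOREM 0.1.** *For all $n\ge1$ and $\lambda>1$,*

$$-\log\pi_n(\lambda)\asymp n\log\Big(1+\frac1{n(\lambda-1)}\Big).$$

*Consequently $-\log\inf_n\pi_n(\lambda)\asymp1/(\lambda-1)$. If $\lambda\le1+n^{-2}$, then $\pi_n(\lambda)=n!\,(1-1/\lambda)^n$.*

With unequal weights, Daniels' probability is multiplied by a power of their range.

**THEOREM 0.2.** *For $R\ge1$ let $\Pi(R,\lambda)$ be the infimum of $\pi(c,\lambda)$ over all $n$ and all weights in $[1,R]$. If $\lambda\ge10$, then*

$$(0.2)\qquad \Big(1-\frac9{\lambda^2}\Big)\Big(1-\frac1\lambda\Big)R^{-1/\lambda}\le\Pi(R,\lambda)\le\Big(1-\frac1\lambda\Big)R^{-1/\lambda}.$$

*The upper bound holds for all $\lambda>1$.*

The relative error in (0.2) does not depend on $R$. Its order $\lambda^{-2}$ cannot be improved, by (0.1), which has a better constant when $R=1$. Some restriction on $\lambda$ is needed, since the exponent $1/\lambda$ is wrong for $\lambda\le4/3$ (Section 5).

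Theorem 0.1 is a special case of the next result, which treats each sequence of weights individually. Let $n_j$ be the number of $k$ with $2^j\le c_k<2^{j+1}$, and set

$$H(c,\lambda)=\sum_{j:\,n_j>0}n_j\log\Big(1+\frac1{n_j(\lambda-1)}\Big),\qquad D(c)=\sum_{k=1}^n\Big(1-\frac{c_{k-1}}{c_k}\Big).$$

**THEOREM 0.3.** *Let $c$ be any finite sequence of positive weights, arranged in non-decreasing order.*

(i) *For all $\lambda>1$, $\ -\log\pi(c,\lambda)\asymp H(c,\lambda)$.*

(ii) *For all $\lambda\ge2$,*
$$\frac{D(c)}\lambda\le-\log\pi(c,\lambda)\le\Big(1+\frac K{\log\lambda}\Big)\frac{D(c)}\lambda.$$

(iii) *If $1<\lambda\le1+c_1/(nM)$, then*
$$\pi(c,\lambda)=\Big(1-\frac1\lambda\Big)^n\prod_{k=1}^n\frac{c_1+\dots+c_k}{c_k}.$$

Thus Daniels' tail $1/\lambda$ becomes, asymptotically, $D(c)/\lambda$. The quantity $D(c)$ equals 1 for equal weights, is of order $\log n$ for $c_k=k$, and is of order $n$ for $c_k=2^k$.

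In Section 1 we normalize the problem and obtain the upper bounds for $\pi$ from two examples. Section 2 contains the lower bounds. Its main part is a submartingale argument which yields the exact exponent in (0.2). The theorems are proved in Section 3. Section 4 gives applications to limit laws, infinite sequences and the weighted Simes test. In Section 5 we return to the exponent.

We use Harris' inequality [8] and the symmetrization of [10]. Lemma 2.1 is a maximal inequality in the spirit of Feige's bound [6] for a single sum, whose sharp form is treated in [7] and [11]. The function in Lemma 2.5 is modelled on the survival probability of a risk process; see [2]. Sums like $D(c)$ occur in Hommel's inequality [9] for arbitrarily dependent variables.

## 1. Normalization and upper bounds for $\pi(c,\lambda)$.

Write $\epsilon=\lambda-1$ and $\delta=1-1/\lambda$. An *array* is a family of independent random variables $T_1,\dots,T_n$ in $[0,M]$ whose distribution functions satisfy

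$$(1.1)\qquad \sum_kc_kF_k(t)=t,\qquad0\le t\le M.$$

The $F_k$ are then Lipschitz, and $f_k=c_kF_k'$ satisfies $\sum f_k\le1$ a.e. on $[0,\infty)$. Let

$$Z(t)=\sum_kc_kI_{[T_k\le t]},\qquad S=\{Z(t)\le\lambda t\text{ for all }t\ge0\}.$$

We say that $k$ *arrives* at $T_k$ and is *pending* before then.

**LEMMA 1.1.** *$\pi(c,\lambda)$ is the infimum of $P(S)$ over all arrays. It is unchanged if $\rho\le\lambda$ is replaced by $\rho<\lambda$ in its definition.*

PROOF. Given $\{X_k\}$, take independent uniform variables $U_k$, independent of $\{X_k\}$, and set

$$T_k=m(X_k+)+U_k\big(m(X_k)-m(X_k+)\big).$$

This is the randomized probability integral transform for the measure $\sum c_kP(X_k\in\cdot)$, so (1.1) holds. Since $X_k\ge x$ implies $T_k\le m(x)$, we have $\rho\le\sup_{t>0}Z(t)/t$ a.s. Conversely, given an array, equality holds for $X_k=M-T_k$. Finally, $\sup Z(t)/t$ has no atoms, because it is attained at some $T_k$ and $Z$ takes finitely many values. ∎

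An event which bounds $Z$ from above is non-decreasing in every $T_k$. By Harris' inequality, an intersection of non-decreasing events has probability at least the product of their probabilities. We use this repeatedly.

Clearly $\pi$ is unchanged if all the weights are multiplied by a constant. For $A\subset\{1,\dots,n\}$ let $c_A=(c_k)_{k\in A}$, with $\pi=1$ for the empty sequence.

**LEMMA 1.2.** $\ \pi(c_A,\lambda)\,\pi(c_{A^c},\lambda)\le\pi(c,\lambda)\le\pi(c_A,\lambda)$.

PROOF. The ratio $\rho$ is at most the larger of the ratios for $A$ and $A^c$, and these are independent. For the second inequality, extend an array for $c_A$ by making the other variables uniform on the remaining part of $[0,M]$. ∎

**LEMMA 1.3.** *For all $\lambda>1$,*

$$(1.2)\qquad \pi(c,\lambda)\le\prod_k\Big(1-\frac{1-c_{k-1}/c_k}\lambda\Big)\le e^{-D(c)/\lambda},$$

$$(1.3)\qquad \pi(c,\lambda)\le\prod_k\min(1,\delta M_k/c_k).$$

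PROOF. For (1.2), give $T_k$ density $1/c_k$ on $(c_{k-1}/\lambda,c_k/\lambda)$ and spread its remaining mass uniformly over $(c_n/\lambda,M)$. This is an array, and $S$ requires $T_k\ge c_k/\lambda$ for every $k$. For (1.3), let $T_k$ be uniform on $(M_{k-1},M_k)$, where $M_0=0$. Then $S$ occurs exactly when $T_k\ge M_k/\lambda$ for every $k$. ∎

Let $c^+(x)$ be the least weight that is at least $x$, and let $J$ be the number of $j$ with $n_j>0$. Then

$$(1.4)\qquad D(c)=\int_0^{c_n}\frac{dx}{c^+(x)},\qquad \max(1,J/4)\le D(c)\le1+\log(c_n/c_1).$$

Indeed, if $n_j>0$ then $(2^{j-1},2^j]$ contributes at least $1/4$ to the integral. Put

$$\phi(x)=x\log(1+1/(\epsilon x)).$$

This function increases to $1/\epsilon$, and $H=\sum\phi(n_j)$. Hence

$$(1.5)\qquad H(c,\lambda)\le 4D(c)/\epsilon.$$

**LEMMA 1.4.** $\ H(c,\lambda)\le-K\log\pi(c,\lambda)$.

PROOF. If $\epsilon\ge1/14$, use (1.2) and (1.5). Otherwise let $r_j=\min(n_j,\lfloor1/(14\epsilon)\rfloor)$, so that $\phi(n_j)\le K\phi(r_j)$. By Lemma 1.2 we may retain only $r_j$ weights from the $j$th block.

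Call $j$ *leading* if $r_j>0$ and $r_j2^{j/2}\ge r_i2^{i/2}$ for all $i<j$. For a retained weight $c_k$ in a leading block $j$,

$$M_k\le\sum_{i\le j}r_i2^{i+1}\le7r_jc_k.$$

Since $\delta\le\epsilon$ and $\log(x/7)\ge\frac14\log(1+x)$ for $x\ge14$, (1.3) gives

$$-\log\pi\ge\sum_{j\text{ leading}}r_j\log\frac1{7\epsilon r_j}\ge\frac14\sum_{j\text{ leading}}\phi(r_j).$$

If $r_j>0$ and $j$ is not leading, there is a leading $i<j$ with $r_j\le\theta r_i$, where $\theta=2^{-(j-i)/2}$. As $\log(1+1/(\epsilon r_i))\ge1$, we have $\phi(r_j)\le\theta(1+\log(1/\theta))\phi(r_i)$. These factors are summable over $j>i$, so the leading blocks carry a fixed fraction of $\sum\phi(r_j)$. ∎

## 2. Some lower bounds for the probability of staying below a line.

We fix an array. The first lemma supplies the correct order when $\lambda$ is near 1.

**LEMMA 2.1.** *Suppose that all the weights lie in $[1,2]$. For $L\ge1$ and $s>0$,*

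$$P\big(Z(t)\le t+s\text{ for all }t\le L\big)\ge\exp\{-KL\log(1+s^{-2})\}.$$

PROOF. Let $Y=Z-EZ$. It suffices to bound $Y$ by $s$ on $[0,L]$.

Suppose first that $s\le1$, and let $A=\{k:F_k(L)>1/2\}$. Then $|A|\le2L$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, with probability at least $4^{-L}$ no index outside $A$ arrives by time $L$. These indices then make a non-positive contribution to $Y$ on $[0,L]$.

Condition on $F_k(T_k)>1-s/4$ for all $k\in A$, an event of probability $(s/4)^{|A|}$. The variables remain independent, and $k\in A$ is now pending at $t$ with probability

$$g_k(t)=\min\{1,4(1-F_k(t))/s\}.$$

Let $B(t)=\{k\in A:g_k(t)<1\}$. Let $Q(t)$ be the number of pending indices in $B(t)$, and let $G(t)=\sum_{B(t)}g_k(t)$ be its mean. The indices in $A\setminus B(t)$ are certainly pending. Therefore the contribution of $A$ to $Y(t)$ is at most

$$(2.1)\qquad \sum_{B(t)}c_k\big(1-F_k(t)-I_{[T_k>t]}\big)\le\tfrac s2G(t)-Q(t)\le s\big(\tfrac12G(t)-Q(t)\big).$$

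Divide $(0,L]$ into at most $2|A|+1$ intervals $(t',t'']$, on each of which $B(t)$ is constant and $\sum_Ag_k$ decreases by at most 1. The variance of $Q(t'')$ is at most $G(t'')$. By Cantelli's inequality, with probability at least $1/2$,

$$Q(t'')\ge G(t'')-G(t'')^{1/2}\ge\tfrac12(G(t'')-1).$$

On this non-decreasing event, $Q(t)\ge G(t)/2-1$ throughout the interval, so (2.1) is at most $s$ there. Harris' inequality for the conditioned variables now gives the overall lower bound

$$4^{-L}(s/4)^{|A|}2^{-2|A|-1}\ge(s/64)^{2L}.$$

This proves the lemma for $s\le1$, and by monotonicity for $s\le32$.

Now let $s\ge32$. Symmetrize with Rademacher variables $\varepsilon_k$, order the $T_k$, and apply Lévy's inequality, as in [10]. This gives

$$(2.2)\qquad E\sup_{t'\le t\le t''}|Y(t)-Y(t')|^2\le4E\sup_{t'\le t\le t''}\Big|\sum_k\varepsilon_kc_kI_{[t'<T_k\le t]}\Big|^2\le16(t''-t').$$

Also $P(Y(t')\le s/2)\ge1/4$. If the standard deviation of $Y(t')$ is at most $s/4$, this follows from Chebyshev's inequality. Otherwise it exceeds 8, and the Berry–Esseen inequality with constant 1 gives $P(Y(t')\le0)\ge1/2-2/8$.

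Let $\ell=s^2/512$. By (2.2) and the last observation, on any given interval of length $\ell$ we have $Y\le s$ with probability at least $1/4-1/8$. If $L\ge\ell$, Harris' inequality gives the lower bound $8^{-2L/\ell}$. If $L<\ell$, then (2.2) with $t'=0$ gives $1-16L/s^2$, where $16L/s^2<1/32$. Both bounds are of the required form. ∎

The next lemma gives an exact result. For non-empty $A$, let $M(A)=\sum_Ac_k$, let $Z_A$ be the part of $Z$ indexed by $A$, and let $S_A=\{Z_A(t)\le\lambda t\text{ for all }t\}$. Put

$$w(A)=\delta^{|A|}\prod_{i=1}^{|A|}M_i(A)\Big/\prod_{k\in A}c_k,$$

where $M_i(A)$ is the sum of the $i$ smallest weights in $A$. Deleting an index cannot decrease these sums. Hence, for $k\in A$ and $|A|\ge2$,

$$(2.3)\qquad \frac{w(A\setminus\{k\})}{c_k}\ge\frac{w(A)}{\delta M(A)}.$$

**LEMMA 2.2.** *Suppose that $\epsilon nM\le c_1$. Let $v\ge M(A)/\lambda$ and $r=\sum_Ac_kP(T_k>v)$. Then*

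$$(2.4)\qquad P\big(S_A,\ \max_{k\in A}T_k>v\big)\ge w(A)\min\Big(1,\frac r{\delta M(A)}\Big).$$

*In particular $P(S_A)\ge w(A)$.*

PROOF. For $v=M(A)/\lambda$, (1.1) gives $r\ge\delta M(A)$, so the last assertion follows from (2.4). We prove (2.4) by induction on $|A|$. By increasing $v$ we may assume that $r\le\delta M(A)$. If $A=\{k\}$, both sides equal $r/c_k$.

Let $|A|\ge2$ and $v_0=(M(A)-c_1)/\lambda$. By (1.1),

$$\sum_Ac_kP(v_0<T_k\le v)\ge M(A)-r-v_0\ge c_1/\lambda.$$

So there is a $k\in A$ with

$$(2.5)\qquad c_kP(v_0<T_k\le v)\ge c_1/(n\lambda)\ge\delta M(A).$$

Let $B=A\setminus\{k\}$ and $r'=\sum_Bc_iP(T_i>v)$. Consider the disjoint events

$$\{T_k>v\}\cap S_B,\qquad\{v_0<T_k\le v\}\cap S_B\cap\{\max_{i\in B}T_i>v\}.$$

Both are contained in the event in (2.4). Indeed, $Z_A=Z_B$ before $T_k$, and $Z_A(t)\le M(A)\le\lambda t$ after $v$. On the second event some index is pending throughout $[T_k,v]$, so there $Z_A(t)\le M(A)-c_1\le\lambda t$.

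We now use independence and the induction hypothesis. The first event has probability at least $(r-r')w(B)/c_k$. By (2.5), and since $r'\le\delta M(A)$, the second has probability at least

$$\frac{\delta M(A)}{c_k}\,w(B)\min\Big(1,\frac{r'}{\delta M(B)}\Big)\ge\frac{r'w(B)}{c_k}.$$

Adding these and applying (2.3) gives (2.4). ∎

For the rest of this section, $\lambda\ge10$ and the weights lie in $[1,R]$. The difficulty is that a pending index arrives at the rate $F_k'/(1-F_k)$. The factor $1/(1-F_k)$ is unbounded, and even a small fixed loss from it would change the exponent in (0.2). We first exclude early arrivals, and then charge for late arrivals in advance.

Set $a=1/\lambda$ and $b=R/(\lambda-2)$. The function $\lambda t-2c_kF_k(t)$ increases strictly from 0 to $\infty$. Define $\tau_k$ and $p_k$ by

$$\lambda\tau_k=c_k(1+2p_k),\qquad p_k=F_k(\tau_k).$$

Since $c_kp_k\le\tau_k$, we have $p_k\le1/(\lambda-2)\le1/8$ and $a\le\tau_k\le b$. Moreover,

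$$(2.6)\qquad c_k\le\frac{\lambda t}{1+2F_k(t)}\quad\text{for }t\ge\tau_k.$$

Let

$$\Omega_0=\{T_k>\tau_k\text{ for all }k\},\qquad \sigma(t)=\sum_{k:\,\tau_k<t}f_k(t)\le1.$$

**LEMMA 2.3.**

$$P(\Omega_0)\ge\Big(1-\frac1\lambda\Big)\exp\Big\{-\frac{37}{\lambda^3}-\int_a^b\frac{1-\sigma(t)}{\lambda t}\,dt\Big\}.$$

PROOF. Let $q_k=F_k(a)$. Then $\sum q_k\le1/\lambda$, so $\prod(1-q_k)\ge1-1/\lambda$ and $\sum q_k^2\le\lambda^{-2}$. It is enough to show that

$$(2.7)\qquad \log\frac{1-q_k}{1-p_k}\le\int_a^{\tau_k}\frac{f_k(t)}{\lambda t}\,dt+\frac{37q_k^2}\lambda.$$

Drop the subscript and put $d=p-q$. The left side is at most $d/(1-p)$. Since $0\le f\le1$ and $\int_a^\tau f=cd$, rearrangement and Jensen's inequality give

$$\int_a^\tau\frac{f(t)}{\lambda t}\,dt\ge\int_{\tau-cd}^\tau\frac{dt}{\lambda t}\ge\frac d{1+2p-\lambda d/2}.$$

This proves (2.7) if $\lambda d\ge6p$. Otherwise $d<3p/5$, so $p<5q/2$, and

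$$\frac d{1-p}-\frac d{1+2p-\lambda d/2}\le\frac{d(3p-\lambda d/2)}{(1-p)^2}\le\frac{9p^2}{2\lambda(1-p)^2}\le\frac{37q^2}\lambda.\qquad∎$$

Write $P_0$ and $E_0$ for probability and expectation given $\Omega_0$. Under $P_0$ the $T_k$ are independent. The hazard rate of $T_k$ is zero before $\tau_k$ and is $F_k'/(1-F_k)$ afterwards. Let $h(x)=\frac43(x-\frac14)_+$ and define

$$y(t)=\lambda t-Z(t)-\sum_kc_kh(F_k(t))I_{[T_k>t]},\qquad\zeta=\inf\{t\ge a:y(t)\le0\}.$$

On $\Omega_0$ we have $y(a)=\lambda a$, and $\zeta=\infty$ implies $S$.

An index $k$ does not affect $y$ before $\tau_k$, because $p_k<1/4$. While it is pending after $\tau_k$, it lowers $y$ continuously at the rate $f_kh'(F_k)$. It also causes a downward jump of size $\Delta_k$ at the rate $f_k\kappa_k/\Delta_k$, where

$$(2.8)\qquad \Delta_k=c_k(1-h(F_k))\le c_k,\qquad\kappa_k=\frac{1-h(F_k)}{1-F_k}=\min\Big(\frac1{1-F_k},\frac43\Big).$$

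In particular, $y$ increases between jumps at a rate of at least $\lambda-4/3$.

**LEMMA 2.4.**

$$E_0\Big[I_{[\zeta>b]}\Big(\frac{y(b)}{\lambda b}\Big)^{1/5}\Big]\ge\exp\Big\{-\int_a^b\frac{\sigma(t)}{\lambda t}\,dt\Big\}.$$

PROOF. Let $z=y(t)/(\lambda t)\le1$. We show that the bounded process

$$\Psi(t)=I_{[\zeta>t]}\,z^{1/5}\exp\int_a^t\frac{\sigma(u)}{\lambda u}\,du,\qquad a\le t\le b,$$

is a $P_0$-submartingale for the filtration of the arrivals. This suffices, as $\Psi(a)=1$.

Put $g(u)=(1-(1-u)_+^{1/5})/u$. On $\{\zeta>t\}$, the compensator of $\Psi$ has derivative $\Psi/y$ times

$$\sigma z+\frac\lambda5(1-z)-\sum f_k\Big[\frac15h'(F_k)+\kappa_kg(\Delta_k/y)\Big],$$

where the sum is over pending $k$ with $\tau_k<t$. Since $\lambda\ge10$ and $\sigma\le1$, the first two terms add up to at least $\sigma(2-z)$. So it is enough to show that each bracket is at most $2-z$.

The binomial series shows that $g$ is convex on $[0,1]$, with $g(0+)=1/5$ and $g(1)=1$. Therefore $g(u)\le\min(1,\frac15+\frac45u)$ for all $u>0$. If $\Delta_k/(\lambda t)\le z_0\le1$, it remains to check that

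$$(2.9)\qquad \frac15h'(F_k)+\kappa_k\min\Big(1,\frac15+\frac{4z_0}{5z}\Big)\le2-z,\qquad0<z\le1.$$

The left side is constant on $(0,z_0]$ and convex on $[z_0,1]$. Hence only $z=z_0$ and $z=1$ need be considered. Write $F=F_k(t)$.

If $F\ge1/4$, then $h'\le\kappa_k=4/3$ and $c_k\le t/F\le4t$. We may take $z_0=2/5$. The left side of (2.9) is at most $8/5$ at $z=2/5$ and at most $24/25$ at $z=1$, as required.

If $F<1/4$, then $h'=0$ and $\kappa_k=1/(1-F)$. By (2.6) we may take $z_0=1/(1+2F)$. The two inequalities to be checked are

$$1+2F\le(1-F)(1+4F),\qquad\frac15+\frac4{5(1+2F)}\le1-F.$$

They hold for $F\le1/4$ and $F\le3/10$ respectively. ∎

After time $b$ the jumps no longer keep pace with the boundary, and the remaining loss is of second order.

**LEMMA 2.5.** *With $\gamma=4/(3\lambda-4)$,*

$$P_0(\zeta=\infty)\ge(1-\gamma^2)\,E_0\Big[I_{[\zeta>b]}\Big(\frac{y(b)}{\lambda b}\Big)^{1/5}\Big].$$

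PROOF. Note that $\gamma<1/5$. Let $V$ be the continuous function with $V(x)=x_+^\gamma$ for $x\le1$ and

$$V'(x)=\gamma\big(V(x)-V(x-1)\big),\qquad x>1.$$

Then $V'$ is continuous on $(0,\infty)$. It is positive, since the equation excludes a first zero.

For $x>1$ we have $V''(x)=\gamma(V'(x)-V'(x-1))$, which is negative just to the right of 1. If $x_0>1$ were its first zero, $V'$ would be strictly decreasing on $(0,x_0]$, and so $V''(x_0)<0$. Thus $V$ is concave on $[0,\infty)$, and

$$(2.10)\qquad \sup_{0<u\le1}\frac{V(x)-V(x-u)}u=\frac{V'(x)}\gamma,\qquad x>0,$$

the supremum being attained at $u=\min(x,1)$.

For $x\ge1$ the quantity $V(x)-\gamma\int_{x-1}^xV$ is constant, with value $1/(1+\gamma)$. Since $V$ increases, $V\le1/(1-\gamma^2)$.

All jumps of $y$ have size at most $R\le\lambda b$. Put $x=y(t)/(\lambda b)$. By (2.8) and (2.10), on $\{\zeta>t\}$ the compensator of $I_{[\zeta>t]}V(x)$ has derivative at least

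$$\frac{V'(x)}{\lambda b}\Big(\lambda-\frac43-\frac4{3\gamma}\Big)=0.$$

This process is therefore a submartingale for $t\ge b$, bounded by $I_{[\zeta>t]}/(1-\gamma^2)$. At $t=b$, on $\{\zeta>b\}$, we have $0<x\le1$ and so $V(x)\ge x^{1/5}$. The lemma follows on letting $t\to\infty$. ∎

## 3. Proofs of Theorems 0.1, 0.2 and 0.3.

We begin with Theorem 0.2, which is used for the other two.

PROOF OF THEOREM 0.2. For the upper bound, use the product in (1.2) with $c_k=R^{(k-1)/(n-1)}$ and let $n\to\infty$.

For the lower bound, combine Lemmas 2.3, 2.4 and 2.5. The function $\sigma$ cancels and $a/b=(1-2/\lambda)/R$, so every array satisfies

$$P(S)\ge\Big(1-\frac1\lambda\Big)R^{-1/\lambda}\cdot e^{-37/\lambda^3}\Big(1-\frac2\lambda\Big)^{1/\lambda}(1-\gamma^2).$$

For $\lambda\ge10$ the last three factors are at least $1-3.7/\lambda^2$, $1-2.5/\lambda^2$ and $1-2.4/\lambda^2$. Their product is at least $1-9/\lambda^2$. ∎

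PROOF OF THEOREM 0.3. (i) One inequality is Lemma 1.4. For the other, by Lemma 1.2 and scaling, it suffices to show that $-\log P(S)\le K\phi(n)$ for every array with $n$ weights in $[1,2]$. If $\lambda\ge10$, Theorem 0.2 gives the bound $K/\lambda\le K\phi(1)\le K\phi(n)$.

Let $\lambda<10$, and let $L$ run through $1,2,4,\dots$ up to the first power of 2 that is at least $M$. Then $L<4n$, and $S$ contains

$$\{Z(1/\lambda)=0\}\cap\bigcap_L\{Z(t)\le t+\epsilon L/10\text{ for all }t\le L\}.$$

The first event has probability at least $1-1/\lambda=e^{-\phi(1)}$. By Harris' inequality and Lemma 2.1,

$$-\log P(S)\le\phi(1)+K\sum_LL\log\big(1+(\epsilon L)^{-2}\big).$$

Splitting at $L=1/\epsilon$ shows that the sum over all powers of 2 is at most $K/\epsilon$. This suffices when $\epsilon n\ge1$. When $\epsilon n<1$, use

$$\log\big(1+(\epsilon L)^{-2}\big)\le2\log\big(1+(\epsilon n)^{-1}\big)+2\log_+(n/L).$$

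The sum over $L<4n$ is then at most $K(\phi(n)+n)\le K\phi(n)$.

(ii) The first inequality is (1.2). For $\lambda$ in any fixed bounded part of $[2,\infty)$, the second follows from (i) and (1.5). So let $\lambda$ be large and put $R=\lambda^{1/4}$.

Suppose first that the weights lie in $[1,R]$, and let $v>0$. If $S$ fails, then some $T_k<c_k/\lambda$, or two indices arrive by time $v$, or $Z(t)>\lambda t$ for some $t\ge v$. By (1.4), the first event has probability at most

$$\sum_k\int_0^{c_k/\lambda}\frac{f_k(t)}{c_k}\,dt\le\int_0^{c_n/\lambda}\frac{dt}{c^+(\lambda t)}=\frac{D(c)}\lambda.$$

The second has probability at most $v^2/2$. Since $EZ(t)\le t$ and $\operatorname{Var}Z(t)\le Rt$, the third has probability at most

$$\sum_{i\ge0}P\big(Z(2^{i+1}v)>\lambda2^iv\big)\le\frac{4R}{(\lambda-2)^2v}.$$

Taking $v=\lambda^{-7/12}$ gives $1-\pi\le D(c)/\lambda+K\lambda^{-7/6}$. As $1\le D(c)\le1+\log R$, we obtain

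$$(3.1)\qquad -\log\pi(c,\lambda)\le(1+K\lambda^{-1/6})D(c)/\lambda.$$

For general weights, cut $(0,\infty)$ at the points $R^{i+U}$, $i\in\mathbb Z$, with $U$ uniform on $[0,1]$. This divides the weights into groups, to each of which (3.1) applies after scaling.

Two consecutive weights with ratio $r$ are separated with probability at most $\log r/\log R$. Their separation increases the total of $D$ over the groups by $1/r$. Since $r^{-1}\log r\le1-1/r$, there is a value of $U$ for which this total is at most $(1+1/\log R)D(c)$. Lemma 1.2 now gives (ii).

(iii) Under the hypothesis, $\delta M_k/c_k\le1$ for all $k$. Apply (1.3), and Lemma 2.2 with $A=\{1,\dots,n\}$. ∎

PROOF OF THEOREM 0.1. Take $c_k=1$ in parts (i) and (iii) of Theorem 0.3, and recall that $\phi(n)$ increases to $1/(\lambda-1)$. ∎

## 4. Applications of Theorems 0.2 and 0.3.

We first identify the order of the best constant in a weighted inequality of Daniels' type. When that constant is large, the least favorable distribution function of $\rho$ has a limit.

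**COROLLARY 4.1.** *For every finite sequence of positive weights,*

$$\lim_{\lambda\to\infty}\lambda(1-\pi(c,\lambda))=D(c),\qquad\sup_{\lambda>1}\lambda(1-\pi(c,\lambda))\le KD(c).$$

*If $c^{(n)}$ are finite sequences of positive weights with $D_n=D(c^{(n)})\to\infty$, then*

$$\pi(c^{(n)},xD_n)\to e^{-1/x},\qquad x>0.$$

PROOF. All three statements follow from Theorem 0.3(ii). For the supremum over $\lambda<2$, use $D(c)\ge1$. ∎

For example, the weights $k^\beta$, $1\le k\le n$, with $\beta\ne0$ have $D_n\sim|\beta|\log n$. The ratio $\rho$ can therefore grow like $\log n$ with these weights, although it is bounded in probability if either the weights or the distributions are made equal.

**COROLLARY 4.2.** *Let $\{c_k\}_{k\ge1}$ be an infinite sequence of positive weights, in any order. The following are equivalent.*

(a) *$\sup_{x>0}N(x)/m(x)<\infty$ a.s. for every independent non-negative sequence $\{X_k\}$ with $m(x)<\infty$ for all $x>0$.*

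(b) *$0<\inf c_k\le\sup c_k<\infty$.*

PROOF. Assume (b) and let $R=\sup c_k/\inf c_k$. The events $\{\sum_{k\le n}c_kI_{[X_k\ge x]}\le\lambda m(x)\text{ for all }x>0\}$ decrease in $n$, and each has probability at least $\Pi(R,\lambda)$. By Theorem 0.2 this tends to 1 as $\lambda\to\infty$, which gives (a).

If $\sup c_k=\infty$, choose distinct $k_i$ so that $c_{k_i}/i$ at least doubles at each step. Let $X_{k_i}=1/i$ with probability $1/i$ and $X_{k_i}=0$ otherwise, and let all other variables vanish. Then $m(1/i)\le2c_{k_i}/i$, so the ratio is at least $i/2$ when $X_{k_i}\ne0$. By the Borel–Cantelli lemma this happens infinitely often a.s.

If $\inf c_k=0$, choose $c_{k_i}/i$ to be at least halved at each step, and use the value $i$ in place of $1/i$. ∎

REMARK 4.3. The weighted Simes test [4] at nominal level $\alpha$ rejects if $\sum c_kI_{[p_k\le t]}\ge Mt/\alpha$ for some $t>0$. Suppose that the $p$-values $p_k$ are independent and valid only on weighted average, that is, $\sum c_kP(p_k\le t)\le Mt$ for all $t\ge0$. For equal weights this is the global null setting of [1] and [3].

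By Lemma 1.1 the worst-case size of the test is $1-\pi(c,1/\alpha)$. For equal weights and $\alpha=0.05$ it is at most $0.055$, by (0.1). If the weights may range over $[1,100]$, Theorem 0.2 shows that the worst-case size lies between $0.245$ and $0.263$.

## 5. More on the exponent in Theorem 0.2.

For every $\lambda>1$ the decay in $R$ is polynomial, but the formula for its exponent must change as $\lambda$ decreases.

**THEOREM 5.1.** *For every $\lambda>1$ the limit*

$$\theta(\lambda)=\lim_{R\to\infty}\frac{-\log\Pi(R,\lambda)}{\log R}$$

*exists, and $\theta(\lambda)\asymp1/(\lambda-1)$. Moreover $\theta(\lambda)=1/\lambda$ for $\lambda\ge10$, while $\theta(\lambda)>1/\lambda$ for $\lambda\le4/3$.*

PROOF. By Lemma 1.2 and scaling, $-\log\Pi$ is a non-decreasing subadditive function of $\log R$. It is finite by Theorem 0.3(i), so the limit exists.

The interval $[1,R]$ meets $1+\lfloor\log_2R\rfloor$ dyadic blocks. The supremum of $H(c,\lambda)$ over weights in $[1,R]$ is this number divided by $\lambda-1$. Theorem 0.3(i) therefore gives the order of $\theta$, and Theorem 0.2 gives its value for $\lambda\ge10$.

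Finally, apply (1.3) to $c_k=r^{k-1}$ with $r>1$. Since $M_k/c_k\le r/(r-1)$,

$$(5.1)\qquad \theta(\lambda)\ge\frac1{\log r}\log\frac{r-1}{\delta r}.$$

For $r=2$ and $\lambda\le4/3$ the right side is at least 1. ∎

REMARK 5.2. Taking $r=1+e(\lambda-1)$ in (5.1) gives $\liminf_{\lambda\downarrow1}(\lambda-1)\theta(\lambda)\ge1/e$. We do not know whether $1/e$ is the limit. We have also not determined the least $\lambda$ beyond which $\theta(\lambda)=1/\lambda$, nor the largest range in which the formula of Theorem 0.3(iii) holds.
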